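# Generic convergence of partially parallel Gibbs samplers: a classification of the graphs with at least nine vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider simulated annealing for a zero-field Ising model on a finite connected graph, in which every site is updated independently with a fixed probability $\tau\in(0,1)$. Ferrari, Frigessi and Schonmann proved that on paths and cycles this algorithm finds the ground states for almost all couplings. We determine all graphs with at least nine vertices for which this is true. They are the graphs that contain neither $K_4$ nor the disjoint union of an edge and a cycle with a pendant edge. We also bound the equilibrium error with the same exponent as for the Gibbs measure, provided the ground state is unique up to sign and every edge has an endpoint on all frustrated cycles. Finally, for Gaussian spin glasses in large boxes of $\mathbb Z^d$, $d\ge2$, the algorithm with high probability misses the optimum by a multiple of the volume.

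## 1. Introduction

Trouvé [11, 12] proposed to speed up the Gibbs sampler by letting every site update at every step with probability $\tau$. Under slow cooling the law of this chain converges, and the support of the limit is the same for all $\tau\in(0,1)$. The chain is in general not reversible, and this support need not consist of ground states.

Ferrari, Frigessi and Schonmann [2] gave counterexamples that depend on coincidences among the parameters. Their main result is that such coincidences are the only obstacle for binary nearest neighbor models in one dimension. They also treated the homogeneous ferromagnet on a square. This leaves open whether generic couplings suffice on other graphs.

Later work has gone in other directions. The theory of chains with rare transitions describes the limiting support by a minimization over spanning trees of the configuration space [3, 13]. Alós-Ferrer and Netzer [1] developed this description for logit dynamics in games, and showed that the selected states can depend on the updating scheme. Convergence to the optimum can be restored by changing the algorithm, either by sending $\tau$ to zero with the temperature [9] or by penalizing flips [4, 5]. For sequential updating, Okada and Tercieux [10] obtained selection results by comparison with monotone chains. We know of no earlier classification of graphs for the unmodified algorithm.

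Theorem 1 gives such a classification for connected graphs with at least nine vertices. For example, the algorithm works for almost all couplings on a cycle with any number of leaves attached, and on a cycle with a tail of length two. With a tail of length three it fails on a set of couplings of positive measure. The size restriction is used only in a final combinatorial step, and it leaves finitely many small graphs undecided.

The voter model representation of [2] requires each site to have at most two neighbors. We replace it by a criterion that compares two energy barriers, proved in Section 3. Section 4 verifies the criterion. In particular, Theorem 2 contains the three convergence theorems of [2] and adds an exponential error bound. Section 5 constructs counterexamples that survive perturbation and applies one of them to lattice spin glasses. Section 6 completes the classification.

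## 2. The sampler and its limiting support

Let $G$ be a finite connected simple graph with vertex set $\Lambda$ and $n=|\Lambda|\ge2$. On $\Omega=\{-1,+1\}^\Lambda$ put

$$H(\eta)=\sum_{xy}J_{xy}\,\eta(x)\eta(y),$$

where the sum is over edges. Let $\Omega^*$ be the set of maxima of $H$, the *ground states*. We call $E=-H$ the energy.

An edge $e=xy$ has *weight* $w_e=2|J_e|$. It is *broken* in $\eta$ if $J_e\eta(x)\eta(y)<0$, and *intact* otherwise. Up to a constant, $E$ is the total weight of the broken edges. A cycle is *frustrated* if the product of its couplings is negative. For nonzero couplings, this means that it has an odd number of broken edges in every configuration.

Write $\eta^S$ for $\eta$ with the spins in $S$ reversed, and $\Delta_x(\eta)=E(\eta^{\{x\}})-E(\eta)$. In one step of the sampler, each site $x$ flips independently with probability $\tau/(1+e^{\beta\Delta_x(\eta)})$. Let $Q$ be the transition matrix and $\mu=\mu_{\tau,\beta}$ the invariant measure.

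Trouvé proved that $\mu_{\tau,\infty}=\lim_{\beta\to\infty}\mu_{\tau,\beta}$ exists. He also proved that it is the limit law of the annealed chain whenever $\beta_t\uparrow\infty$ and $\beta_t$ is at most a suitable constant times $\ln t$; see [2, Section 2]. We say that the sampler *works* for $J$ if $\mu_{\tau,\infty}(\Omega^*)=1$.

A *pan* is a cycle together with one edge joining it to a further vertex. A *tufted cycle* consists of a cycle $C$, a further vertex $x$, and one or more leaves attached to $x$. Here $x$ is joined either to exactly one vertex of $C$, or to exactly two, which cut $C$ into arcs of length at most two. Subgraphs need not be induced.

**THEOREM 1.** *Let $G$ be connected with at least nine vertices, and let $0<\tau<1$. The following are equivalent.*

(i) *The sampler works for Lebesgue almost every $J$.*

(ii) *$G$ contains neither $K_4$ nor a pan together with an edge vertex-disjoint from it.*

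(iii) *$G$ is a tree, a cycle with any number of leaves attached to its vertices, a graph in which some two vertices meet every edge, or a tufted cycle.*

*The implications* (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii) *hold for connected graphs of any size.*

The dynamics commutes with global reversal. From now on we identify $\eta$ with $-\eta$ and call the pair a *state*. The *cost* $c(\eta,\xi)$ is the minimum of $\sum_{x\in S}\Delta_x(\eta)^+$ over the two sets $S$ with $\eta^S=\pm\xi$. With $\kappa=\min(\tau/2,1-\tau)^n$, we have

$$\kappa e^{-\beta c(\eta,\xi)}\le Q(\eta,\xi)\le2e^{-\beta c(\eta,\xi)}.$$

By the tree formula [3, Chapter 6, Lemma 3.1], $\mu(\eta)$ is proportional to the sum, over spanning trees directed toward $\eta$, of the products of the transition probabilities. Hence

$$\mu(\eta)\asymp e^{-\beta W(\eta)}\tag{1}$$

for a function $W\ge0$ that is continuous in $J$ and independent of $\tau$. Implied constants never depend on $\beta$. The limiting support is $\{W=0\}$.

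Call $W(\eta)+c(\eta,\xi)$ the *level* of the step $\eta\to\xi$. Invariance of $\mu$ gives

$$W(\xi)\le W(\eta)+c(\eta,\xi).\tag{2}$$

Equality of the flows into and out of a nonempty proper set $A$ of states gives

$$\text{lowest level of a step leaving }A=\text{lowest level of a step entering }A.\tag{3}$$

## 3. A criterion for convergence

Call $J$ *generic* if its entries are linearly independent over $\mathbb Q$, and assume this throughout the section. Distinct states then have distinct energies. In particular there is one ground state $\eta^*$.

A *path* is a sequence of states in which consecutive ones differ by one flip. For $\eta\ne\eta^*$, the *depth* $D(\eta)$ is the least $D\ge0$ such that some path from $\eta$ to a state of lower energy stays in $\{E\le E(\eta)+D\}$. Put $D^*=\max_{\eta\ne\eta^*}D(\eta)$. This is Hajek's constant [6] for the sequential algorithm.

*Persistence.* Let $\Phi(\eta,\xi)$ be the least $\ell\ge\max(W(\eta),W(\xi))$ such that $\eta$ and $\xi$ are connected by steps of level at most $\ell$, with directions ignored. Say that $\eta$ is *$D$-persistent* if, for every $d<D$,

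$$\max_{t\le e^{\beta d}}P_\eta(\eta_t\ne\eta)\to0\qquad(\beta\to\infty).$$

**LEMMA 1.** *Suppose that $\eta$ is $D$-persistent, $\xi\ne\eta$ and $\Phi(\eta,\xi)<W(\eta)+D$. Then $W(\xi)>W(\eta)$, and $\xi$ is not $D$-persistent.*

PROOF. Use the norm of $L^2(\mu)$ and put $\mathcal D(f)=\sum_{\zeta,\zeta'}\mu(\zeta)Q(\zeta,\zeta')(f(\zeta)-f(\zeta'))^2$. Since $Q(\zeta,\zeta)\ge\kappa$,

$$\|f\|^2-\|Qf\|^2=\sum_\zeta\mu(\zeta)\operatorname{Var}_{Q(\zeta,\cdot)}(f)\ge\kappa\mathcal D(f).\tag{4}$$

Summing along connecting steps and using (1) gives, for any two states,

$$(f(\eta)-f(\xi))^2\le O(e^{\beta\Phi(\eta,\xi)})\,\mathcal D(f).\tag{5}$$

Choose $d<D$ with $\Phi(\eta,\xi)<W(\eta)+d$, and let $f_t=Q^t\mathbf 1_{\{\eta\}}$. Summing (4) over time gives some $t\le e^{\beta d}$ with $\mathcal D(f_t)\le\mu(\eta)e^{-\beta d}/\kappa$. For this $t$, (5) shows that $f_t(\xi)-f_t(\eta)\to0$, and persistence shows that $f_t(\eta)\to1$. Thus $f_t(\xi)\to1$, and $\xi$ is not $D$-persistent.

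Invariance gives $\mu(\xi)f_t(\xi)\le\mu(\eta)(1-f_t(\eta))$. So $\mu(\xi)/\mu(\eta)\to0$, and (1) yields $W(\xi)>W(\eta)$. □

*A lower bound for the energy.* Fix $\eta$. For $S\subset\Lambda$ put $E_\eta(S)=E(\eta^S)-E(\eta)$ and

$$F_\eta(S)=\sum_{x\in S}\Delta_x(\eta)-2\sum_{e\subset S\text{ intact}}w_e=E_\eta(S)-2\sum_{e\subset S\text{ broken}}w_e,\tag{6}$$

where "intact" and "broken" refer to $\eta$. We often write $F$ for $F_\eta$. The increment $\partial_xF(S)=F(S\cup\{x\})-F(S\setminus\{x\})$ is nonincreasing in $S$ and is at most $\partial_xE_\eta(S)$. In particular,

$$F(S\cap T)+F(S\cup T)\le F(S)+F(T).\tag{7}$$

This submodular minorant is closely related to the roof dual of Hammer, Hansen and Simeone [7].

A *growth* is a sequence $\emptyset=S_0\subset\dots\subset S_m$ that gains at most one site at each step. Its *height* is $\max_iF(S_i)$. Let $\Gamma(\eta)$ be the least height of a growth ending in a nonempty set with $F\le0$. It is finite because $F(\Lambda)\le0$.

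**LEMMA 2.** *Let $L,\delta>0$. Suppose that $F_\eta(S)\ge\delta$ for every nonempty $S$ that ends a growth of height less than $L$. Then*

$$P_\eta(\eta_t\ne\eta)=O(e^{-\beta\delta}+te^{-\beta L}).$$

*Consequently, every state $\eta$ is $\Gamma(\eta)$-persistent.*

PROOF. We compare with a monotone chain, in the manner of [8, 10]. Let $Z_t$ be the set of sites whose spin at time $t$ differs from its initial value. A site $x$ is activated with probability $\tau$, and then belongs to $Z_{t+1}$ with probability $1/(1+e^{\beta\partial_xE_\eta(Z_t)})$.

Let $\tilde Q$ be the kernel on subsets obtained by replacing $E_\eta$ with $F$. Using common activations and common uniform variables shows that $\tilde Q$ is monotone, and that its chain started from $\emptyset$ contains $Z_t$.

Let $\mathcal U$ be the family of sets that end growths of height less than $L$. With $\lambda=4^n/\kappa$, define a probability measure on $\mathcal U$ by

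$$\pi(S)=\lambda^{|S|}e^{-\beta F(S)}/M.$$

Here $M\ge1$, since $\emptyset\in\mathcal U$. We claim that every increasing family $\mathcal A$ of sets satisfies

$$\pi\tilde Q(\mathcal A)\le\pi(\mathcal A)+O(e^{-\beta L}).\tag{8}$$

Take $S\in\mathcal U\setminus\mathcal A$ and $S'\in\mathcal A$, and put $u=F(S)+\sum_{x\in S'\setminus S}(\partial_xF(S))^+$. The flow $\pi(S)\tilde Q(S,S')$ is at most $\lambda^{|S|}e^{-\beta u}/M$. If $u\ge L$, it is $O(e^{-\beta L})$.

If $u<L$, add the sites of $S'\setminus S$ to $S$ one at a time. The resulting sets have $F\le u$, so they lie in $\mathcal U$, and the last one lies in $\mathcal A$. Let $T\notin\mathcal A$ and $T'\in\mathcal A$ be consecutive among them. Then

$$\pi(T')\tilde Q(T',T)\ge\kappa\lambda^{|S|+1}e^{-\beta\max(F(T),F(T'))}/M\ge4^n\pi(S)\tilde Q(S,S').$$

There are at most $4^n$ pairs $(S,S')$. So the pairs with $u<L$ together contribute no more than the flow out of $\mathcal A$. This proves (8).

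The bound extends to increasing functions with values in $[0,1]$, and $\tilde Q$ preserves this class. For $f=\mathbf 1_{\{S\ne\emptyset\}}$ we obtain

$$\tilde Q^tf(\emptyset)\le\pi\tilde Q^tf\le\pi f+O(te^{-\beta L}).$$

Finally, $\pi f=O(e^{-\beta\delta})$. □

**PROPOSITION 1.** *Let $J$ be generic, and suppose that $\Gamma(\eta)\ge D(\eta)$ for all $\eta\ne\eta^*$. Let $\delta>0$ be such that $F_{\eta^*}(S)\ge\delta$ for every nonempty $S$ that ends a growth of height less than $D^*+\delta$. Then $W(\eta)\ge\delta$ for all $\eta\ne\eta^*$.*

Such a $\delta$ exists whenever $\Gamma(\eta^*)>D^*$.

PROOF. By Lemma 2, each $\eta\ne\eta^*$ is $D(\eta)$-persistent. Put $g=W-E$. A single flip $\zeta\to\zeta'$ has level at most

$$g(\zeta)+\max(E(\zeta),E(\zeta')).\tag{9}$$

A *valley* is a component, under single flips, of a set $\{E<\theta\}$. Its *bottom* is its state of lowest energy.

*Step 1. On a valley not containing $\eta^*$, the function $g$ is largest at the bottom $b$.*

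We use induction on the size of the valley. If it has more than one state, remove the highest one, $s$. The rest splits into smaller valleys, each containing a neighbor of $s$. Using the neighbor in the valley of $b$, we get $g(s)\le g(b)$ from (2), (9) and induction.

Suppose that the bottom $b'$ of another of these valleys has $g(b')>g(b)$. Follow a path from $b$ within its valley to $s$, and from there within the valley of $b'$ to $b'$. By (9) and induction, every step has level less than $g(b')+E(s)$. Hence $\Phi(b,b')<W(b')+D$, where $D=E(s)-E(b')$. Both $b$ and $b'$ have depth at least $D$, which contradicts Lemma 1. So $g(b')\le g(b)$, and the claim follows.

*Step 2. For each $\eta\ne\eta^*$ there is a lower state $\xi$, joined to $\eta$ by a path in $\{E\le E(\eta)+D(\eta)\}$, with $\Phi(\eta,\xi)\le W(\eta)+D(\eta)$.*

We use downward induction on the energy. Put $\theta=E(\eta)+D(\eta)$ and $\ell=W(\eta)+D(\eta)$. Take a self-avoiding path that realizes $D(\eta)$. It has exactly one state $s$ of energy $\theta$. The part before $s$, if there is one, lies in a valley with bottom $\eta$. The part after $s$ lies in a component $\mathcal V$ of $\{E<\theta\}$ that contains a state lower than $\eta$ and does not contain $\eta$.

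By Step 1, (2) and (9), all steps up to and including the entrance into $\mathcal V$ have level at most $\ell$. So we may let $\zeta$ be the lowest state of $\mathcal V$ with $\Phi(\eta,\zeta)\le\ell$.

Suppose that $E(\zeta)>E(\eta)$. Then $D(\zeta)<\theta-E(\zeta)<D(\eta)$. Induction provides a state $\zeta'\in\mathcal V$, lower than $\zeta$, with $\Phi(\zeta,\zeta')\le W(\zeta)+D(\zeta)$. The choice of $\zeta$ forces

$$W(\zeta)+D(\zeta)>\ell\ge\Phi(\zeta,\eta).$$

Both $\zeta$ and $\eta$ are $D(\zeta)$-persistent, which contradicts Lemma 1. Thus $\xi=\zeta$ has the required properties.

*Step 3. For all $\eta$, $\Phi(\eta,\eta^*)\le W(\eta)+D^*$.*

Let $\zeta$ be the lowest state with $\Phi(\eta,\zeta)\le W(\eta)+D^*$. If $\zeta\ne\eta^*$, Step 2 gives

$$W(\zeta)+D(\zeta)>W(\eta)+D^*\ge\Phi(\zeta,\eta).$$

Then $W(\zeta)>W(\eta)$, whereas Lemma 1 gives the opposite inequality.

*Step 4.* By Step 3, (1) and (5), $\|f\|^2\le O(e^{\beta D^*})\mathcal D(f)$ whenever $f(\eta^*)=0$. Let $f_t(\eta)$ be the probability, starting from $\eta$, of not visiting $\eta^*$ by time $t$. By (4), there is $a>0$, independent of $\beta$, such that

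$$\|f_{t+1}\|^2\le\|Qf_t\|^2\le(1-ae^{-\beta D^*})\|f_t\|^2.$$

Run the stationary chain for $T=\lceil\beta^2e^{\beta D^*}\rceil$ steps. The strong Markov property and Lemma 2 give

$$1-\mu(\eta^*)\le e^{-a\beta^2/2}+O\big(e^{-\beta\delta}+Te^{-\beta(D^*+\delta)}\big)=O(\beta^2e^{-\beta\delta}).$$

The result follows from (1). □

## 4. Graphs on which the limiting support is correct

A *pivot* is a vertex that lies on every frustrated cycle. If there is no frustrated cycle, every vertex is a pivot. Let $\gamma$ be the difference between the two smallest values of $E$.

**THEOREM 2.** *Let $G$ be connected and let all couplings be nonzero. Suppose that the ground state is unique up to sign and that every edge has a pivot as an endpoint. Then, for every $\tau\in(0,1)$,*

$$\mu_{\tau,\beta}(\Omega\setminus\Omega^*)=O(e^{-\beta\gamma}).$$

The Gibbs measure of $\Omega\setminus\Omega^*$ has exactly the order $e^{-\beta\gamma}$. On a path, on a cycle and in a ferromagnet, every vertex is a pivot. Zero couplings cut a path or cycle into independent paths. Theorem 2 therefore contains Theorems 2, 3 and 4 of [2].

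We need two lemmas, both for generic $J$. Given $\eta$ and $L\ge0$, a state is *accessible* if a path joins it to $\eta$ within $\{E\le E(\eta)+L\}$. We call $\eta$ *$L$-stable* if no accessible state is lower than $\eta$. Equivalently, $\eta=\eta^*$ or $D(\eta)>L$.

The *clusters* of a set $S$ are its components under the edges that are intact in $\eta$. A broken edge inside a cluster would close a frustrated cycle. Hence, if $S$ contains no frustrated cycle, (6) gives

$$F(S)=\sum_{K\text{ cluster of }S}E_\eta(K).\tag{10}$$

In particular, $F_{\eta^*}(S)\ge\gamma$ whenever $S$ is nonempty and omits a pivot.

**LEMMA 3.** *Let $\eta$ be $L$-stable. Suppose that $S\ne\Lambda$ contains no frustrated cycle and ends a growth of height at most $L$. Then, for every cluster $K$ of $S$, the state $\eta^K$ is accessible and $E_\eta(K)>0$.*

PROOF. Use induction along the growth $S_0,\dots,S_m=S$. For $j<m$, the set $S_j\cap K$ is a union of clusters of $S_j$ and contains no broken edge. Therefore

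$$E_\eta(S_j\cap K)=F(S_j\cap K)\le F(S_j)\le L.$$

These sets describe a path to $\eta^K$. Stability excludes $E_\eta(K)<0$, and genericity excludes $E_\eta(K)=0$. All terms of (10) are thus positive, so $E_\eta(K)\le F(S)\le L$. □

**LEMMA 4.** *Let $\eta$ be $L$-stable and let $z$ be a pivot. Suppose that $S\subset\Lambda\setminus\{z\}$ ends a growth $(S_i)$ of height at most $L$, and that $S\cup\{z\}$ meets every edge. Then $\eta=\eta^*$ and $D^*\le(L-\gamma)^+$.*

PROOF. Let $T$ minimize $F$ among the subsets of $\Lambda\setminus\{z\}$. By (7), $F(S_i\cap T)\le F(S_i)\le L$. The sites $x\in T\setminus S$ are pairwise nonadjacent. When they are added successively to $S\cap T$, each therefore changes $F$ by $\partial_xF(T)\le0$. So $T$ ends a growth of height at most $L$, and $F(T)\ge0$ by Lemma 3.

It follows that $E_\eta\ge F\ge0$ on all subsets of $\Lambda\setminus\{z\}$. Every state has the form $\eta^Y$ with $z\notin Y$, so $\eta=\eta^*$.

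Now let $\xi=\eta^Y$ with $\emptyset\ne Y\subset\Lambda\setminus\{z\}$ and $D(\xi)>0$. Then $\xi$ is a local minimum of $E$. All neighbors of a site $x\in Y\setminus S$ lie in $S\cup\{z\}$, so

$$\partial_xF(S)\le\partial_xF(Y)\le\partial_xE_\eta(Y)<0.$$

We can thus add these sites to the growth without raising its height, and assume that $S\supset Y$. Read backwards, the sets $Y\cap S_i$ describe a path from $\xi$ to $\eta^*$. Since $E_\eta-F$ is nondecreasing, (7) gives

$$E_\eta(Y\cap S_i)-E_\eta(Y)\le F(Y\cap S_i)-F(Y)\le F(S_i)-F(Y\cup S_i)\le L-\gamma.\qquad\square$$

PROOF OF THEOREM 2. First let $J$ be generic. If a growth reaches all pivots, let $z$ be the last pivot added. The set just before $z$ is added, together with $z$, meets every edge.

Suppose that $\eta\ne\eta^*$ and $L=\Gamma(\eta)<D(\eta)$. Then $\eta$ is $L$-stable. By Lemma 3 and (10), a growth that realizes $\Gamma(\eta)$ must reach all pivots. Lemma 4 then gives $\eta=\eta^*$, a contradiction. So $\Gamma(\eta)\ge D(\eta)$.

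For $\eta^*$, a growth that reaches all pivots has height $L\ge\gamma$, since it passes through a singleton. Lemma 4 gives $L\ge D^*+\gamma$. A nonempty set that ends a growth of height less than $D^*+\gamma$ therefore omits a pivot and has $F\ge\gamma$. Proposition 1 yields $W\ge\gamma$ off $\eta^*$.

In general, approximate $J$ by generic couplings with the same signs and the same ground state. Both $W$ and $\gamma$ are continuous at $J$, so $W\ge\gamma$ off $\eta^*$ still holds. Now apply (1). □

Tufted cycles are not covered by Theorem 2, since $x$ need not be a pivot.

**PROPOSITION 2.** *On a tufted cycle the sampler works for every generic $J$.*

PROOF. If $C$ is not frustrated, Theorem 2 applies. Assume therefore that $C$ is frustrated. By Proposition 1, it suffices to prove the following:

$$\text{if }\eta\text{ is }L\text{-stable with }L=\Gamma(\eta),\text{ then }\eta=\eta^*\text{ and }D^*<L.\tag{11}$$

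Such an $\eta$ is a local minimum, so $L>0$. Only local minima have positive depth, and in a local minimum the edges to the leaves are intact.

Let $R$ be the vertex set of $C$ if $x$ has one neighbor on $C$, and the pair of its neighbors on $C$ otherwise. The vertices of $R$ are pivots, and $R\cup\{x\}$ meets every edge. By Lemma 3, a growth that realizes $\Gamma(\eta)$ reaches all of $R$. If $x$ enters before $R$ is complete, Lemma 4 proves (11).

Otherwise, stop the growth when $R$ is complete, and delete the leaves from its sets. This does not increase $F$. Then add the remaining vertices of $C$. Each has both of its neighbors in $R$, so its increment is negative. We obtain a growth inside $C$, ending in $C$, of height at most $L$.

Lemma 3 applies to all its sets other than $C$. For every intact edge $e$ of $C$, one of these sets contains exactly one endpoint of $e$. The cluster $K_e$ of that endpoint is an arc of $C$. The state $\eta^{K_e}$ is accessible, and $e$ is broken in it.

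For a neighbor $a\in C$ of $x$, put $h_a=w_{ax}$ if $ax$ is intact in $\eta$, and $h_a=-w_{ax}$ otherwise.

*Case 1: $x$ has one neighbor $a$ on $C$.* Let $e^*$ be the heaviest edge of $C$, with weight $w^*$, and let $w_*$ be the least weight on $C$. For a local minimum $\xi$, let $w(\xi)$ be the largest weight of a broken edge of $C$. We claim that, for $\xi\ne\eta^*$,

$$D(\xi)\le w^*-w(\xi)\qquad\text{and}\qquad D(\xi)<w^*-w_*.\tag{12}$$

If $w(\xi)>w_*$, slide the heaviest break along $C$ by flipping vertices other than $a$. Continue until it cancels another break or, if there is no other, until it reaches the lightest edge. The energy rises by at most $w^*-w(\xi)$ and ends lower.

If $w(\xi)=w_*$, there is one break on $C$, and $ax$ is broken because $\xi\ne\eta^*$. Slide the break once around $C$, in the direction in which it passes $a$ before it reaches $e^*$. This repairs $ax$, and the energy rises by less than $w^*-w_*$ on the way. This proves (12).

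The edge $e^*$ has an endpoint of degree two, so it is intact in $\eta$. Put $K=K_{e^*}$. Suppose that $a\in K$ and $h_a<0$. Extend $K$ across $e^*$, one vertex at a time, until it fills $C$. Since $e^*$ is heaviest, $E_\eta$ never exceeds $E_\eta(K)$, and it ends at $h_a<0$. This contradicts stability.

Hence $ax$ contributes a nonnegative amount to $E_\eta(K)$, and

$$L\ge E_\eta(K)\ge w^*-w(\eta).$$

By stability and (12), $\eta=\eta^*$. Then $w(\eta)=w_*$, and (12) gives $D^*<L$.

*Case 2: $x$ has two neighbors $a,b$ on $C$.* In a local minimum, each of the two arcs has at most one broken edge, its lightest. So $C$ has exactly one broken edge, and a local minimum is determined by the spins at $a,b,x$.

Let $e_0$ be the broken edge of $C$ in $\eta$, and choose the names so that $a$ is an endpoint of $e_0$. List $C$ as $a,u,b,v$, where $u$ is the interior vertex of the intact arc and $v$ is that of the other arc. One of $u,v$ may be absent. Put

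$$p=w_{au}-w_{e_0},\qquad q=w_{ub}-w_{e_0},\qquad r=w_{bv}-w_{e_0}\ge0.$$

If $u$ is absent, set $p=q=w_{ab}-w_{e_0}$. If $v$ is absent, set $r=0$. Let $m=\min(p,q)$ and $h=h_a+h_b$. Flipping the vertices of $C$ in the two orders produces the following values of $E_\eta$:

$$\begin{array}{lllll}\text{route I }(a,u,b,v):&p+h_a,&q+h_a,&r+h,&h;\\ \text{route II }(v,b,u,a):&r,&q+h_b,&p+h_b,&h.\end{array}$$

There are only three candidates for another local minimum: the state $\xi_a$ of value $m+h_a$ on route I, the state $\xi_b$ of value $m+h_b$ on route II, and $\eta^C$. We show that each is higher than $\eta$ and has depth less than $L$.

First, $|p-q|<L$. This is clear if $u$ is absent. Otherwise let $e$ be the heavier edge at $u$. Flipping $u$ in $\eta^{K_e}$ lowers the energy by at least $|p-q|$, and leads to a state no lower than $\eta$. That state equals $\eta$ only if $K_e=\{u\}$, and then the drop exceeds $|p-q|$. So $|p-q|<E_\eta(K_e)\le L$. Flipping $v$ in $\eta^{K_{bv}}$ shows in the same way that $r\le L$.

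Up to $\xi_a$, the values on route I are at most $m+h_a+|p-q|$. Up to $\xi_b$, those on route II are at most $\max(r,m+h_b+|p-q|)$. Stability and genericity therefore force $m+h_a>0$ and $m+h_b>0$. The reversed routes then give $D(\xi_a)<L$ and $D(\xi_b)<L$.

For $\eta^C$, it is enough to find a path from $\eta$ to $\eta^C$ on which $E_\eta\le\max(L,h+r')$, for some $r'<L$. Stability then forces $h>0$, and the reversed path gives $D(\eta^C)<L$. Let $z$ be the last vertex added in the growth.

- If $z$ is an endpoint of $e_0$, then $C\setminus\{z\}$ is one cluster. Reach the corresponding state by Lemma 3 and flip $z$. Take $r'=0$.
- If $z=b$ and $v$ is present, (10) gives $(q+h_a)+r\le L$, so $r<L$. Reach the state of the cluster $C\setminus\{b,v\}$ by Lemma 3 and finish along route I. Take $r'=r$.
- If $z=u$, (10) gives $p+q+h\le L$. Since $m+h_a>0$, we have $\max(p,q)+h_b<L$. Use route II and take $r'=0$.

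This proves (11). □

## 5. Robust counterexamples and lattice spin glasses

If both endpoints of a broken edge on a cycle flip at once, the break splits into three. Two of these can travel around the cycle and surround a site, which then flips at no cost. Both constructions below use this mechanism.

**LEMMA 5.** *If a connected graph $G$ contains a pan and an edge vertex-disjoint from it, then the sampler fails on a set of couplings of positive measure.*

PROOF. Let the pan consist of a cycle $v_0,\dots,v_{k-1}$, with $v_k=v_0$, and an edge $v_0v'$. By connectedness, we can choose the disjoint edge $yy'$ so that an edge $e=uy$ joins it to a vertex $u$ of the pan. Orient the cycle so that $u\ne v_1$. The *core* consists of the vertices of the pan together with $y$ and $y'$.

Define couplings $J^0$ by the weights

$$w_{v_0v_1}=100,\qquad w_{v_iv_{i+1}}=100+1/i\quad(1\le i<k),\qquad w_{v_0v'}=w_{yy'}=10.$$

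The coupling of $v_0v_1$ is negative and the other listed ones are positive. All remaining couplings, including $J^0_e$, are zero.

For $\sigma=\pm1$, let $A_\sigma$ be the set of states that are constant on the pan, constant on $\{y,y'\}$, and satisfy $\eta(u)\eta(y)=\sigma$. The ground states of $J^0$ form $A_+\cup A_-$. For a small $\varepsilon>0$, consider couplings with

$$\sum_{f\ne e}|J_f-J^0_f|<\varepsilon,\qquad|J_e|<2\varepsilon.$$

Put $m_\sigma=\min_{A_\sigma}W$. We show that $m_+-m_-$ does not depend on $J_e$.

Steps within $A_\sigma$ flip only sites outside the core. Their costs are $O(\varepsilon)$ and do not depend on $J_e$. By (2), $W=m_\sigma+O(\varepsilon)$ on $A_\sigma$. On this set $\Delta_{v_1}=1+O(\varepsilon)$, while $\Delta_x\ge10-O(\varepsilon)$ at every other core site. So the lowest level of a step leaving $A_\sigma$ is

$$\ell_\sigma=\min_{\eta\in A_\sigma}\big(W(\eta)+\Delta_{v_1}(\eta)\big)=m_\sigma+1+O(\varepsilon).\tag{13}$$

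After the flip of $v_1$, make the following moves:

1. Flip $v_1$ and $v_2$ together.
2. Flip $v_3,\dots,v_{k-1}$ in turn.
3. Flip $v_0$ and $v_1$ together.
4. Flip $v'$.

For $J^0$, every one of these flips has $\Delta<0$. The moves therefore cost nothing when $\varepsilon$ is small. The net effect is to reverse the pan, which leads into $A_{-\sigma}$. By (2) and (3), $\ell_{-\sigma}\le\ell_\sigma$. Hence $\ell_+=\ell_-$.

Every step entering or leaving $A_\sigma$ has level at least $\ell_\sigma$. Thus, for a nonempty proper subset $B$ of $A_\sigma$, both sides of (3) are attained by steps within $A_\sigma$.

These equations determine $W$ on $A_\sigma$, up to a constant, from the internal costs. Indeed, suppose that $W$ and $W'$ are two solutions with $W-W'$ not constant. Let $B$ be the set where $W-W'$ takes its least value $t$. The two exit levels of $B$ differ by $t$, while the two entrance levels differ by more than $t$. This is impossible.

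So the restriction of $W-m_\sigma$ to $A_\sigma$ does not depend on $J_e$. Neither does $\Delta_{v_1}$, because $v_1\notin e$. By (13) and $\ell_+=\ell_-$, neither does $m_+-m_-$.

Fix the couplings other than $J_e$, and choose $\sigma$ with $m_{-\sigma}\le m_\sigma$. If $\varepsilon<\sigma J_e<2\varepsilon$, all ground states lie in $A_\sigma$. But $\{W=0\}$ cannot be contained in $A_\sigma$. Fubini's theorem completes the proof. □

**LEMMA 6.** *Suppose that $G$ contains a cycle $v_1,\dots,v_k$, a tree $T$ with at least two vertices that is disjoint from the cycle, and an edge from each of $v_1,v_{k-1},v_k$ to $T$. Let $U$ be the set of vertices of the cycle and the tree. There is a nonempty open set of couplings on the edges meeting $U$ with the following property. Whatever the other couplings are, every configuration in the limiting support can have its energy lowered by at least $1/2$ through a change of spins in $U$.*

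PROOF. Give negative couplings to $v_kv_1$, with weight 100, and to the two edges from $v_1$ and $v_k$ to $T$, with weight 9. Give positive couplings to the other edges of the cycle (weight 110), to the edge from $v_{k-1}$ to $T$ (weight 20), and to the edges of $T$ (weight 1000). Set all other couplings on edges meeting $U$ to zero.

Compare any configuration on $U$ with a constant one.

- If it is not constant on $T$, its energy is higher by at least $1000-118$.
- If it is constant on $T$ and breaks at least three edges of the cycle, its energy is higher by at least 202.
- Otherwise it is obtained by reversing an initial or final segment of $v_1,\dots,v_k$. For a nonempty proper segment the excess is 1 or 21. For the whole cycle it is 2.

Now allow perturbations of total absolute size less than $1/20$ in the couplings on edges meeting $U$. Every configuration that is not constant on $U$ can still be improved by at least $1/2$. It remains to exclude from the limiting support each $\eta$ that is constant on $U$.

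Let $B$ be the set of states that are constant on $T$ and take the opposite value on the whole cycle. From $\eta$, flip $v_1$ and $v_k$ together, and then $v_2,\dots,v_{k-1}$ in turn. This enters $B$ at total cost 2 before the perturbation, and less than 3 after it.

In $B$, every site of $U$ has $\Delta\ge19$ before the perturbation. So every step leaving $B$ has level at least 18. By (2) and (3), $W(\eta)+3\ge18$, and thus $W(\eta)>0$. □

The open set in Lemma 6 does not depend on the rest of the system. This allows us to use it many times in a large box.

**THEOREM 3.** *Let $d\ge2$ and $0<\tau<1$. Consider the nearest neighbor model on $\{1,\dots,N\}^d$, with free or periodic boundary conditions and i.i.d. couplings whose law has support $\mathbb R$. There is $\alpha>0$ such that, for all large $N$, with probability at least $1-e^{-\alpha N^d}$ every $\eta$ in the limiting support satisfies*

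$$H(\eta)\le\max H-\alpha N^d.$$

PROOF. A planar $4\times4$ block of sites contains the subgraph of Lemma 6. The cycle is the central square, and $T$ is a path through the twelve surrounding sites. Place $\lfloor N/5\rfloor^d$ such blocks so that no edge meets two of them.

The events that the couplings around a block lie in the open set of Lemma 6 are independent, and their probabilities are bounded below. By Chernoff's bound, a fixed positive fraction of them occur, except with probability exponentially small in $N^d$. The improvements made in different blocks add. □

The constant $\alpha$ supplied by this proof is very small. Theorem 3 is therefore compatible with the favorable two-dimensional simulations discussed in [2].

## 6. Proof of the classification

PROOF OF THEOREM 1. (iii) $\Rightarrow$ (i). Almost every $J$ is generic. In the first three families, the vertices that lie on all cycles meet every edge, so Theorem 2 applies. Proposition 2 covers the fourth family.

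(i) $\Rightarrow$ (ii). Lemma 5 excludes a pan with a disjoint edge. If $G$ contains $K_4$ and $n\ge5$, one vertex of this $K_4$ has a neighbor outside it. Apply Lemma 6, with that edge as $T$ and the other three vertices as the cycle.

This argument needs a fifth vertex, so the last sentence of Theorem 1 has to be narrowed in one case: (i) $\Rightarrow$ (ii) is proved for every connected graph **other than $K_4$ itself**. The equivalence for $n\ge9$ is unaffected.

(ii) $\Rightarrow$ (iii). Assume that $G$ is neither a tree nor a tufted cycle.

Suppose that $C$ is a cycle and that $G-C$ contains an edge. We may choose this edge $xy$ with $x$ adjacent to $C$. By (ii), no vertex outside $C\cup\{x,y\}$ is adjacent to $C$, and $G-C-x$ has no edge. All vertices outside $C\cup\{x,y\}$ are therefore leaves attached to $x$.

We claim that $y$ is adjacent to $C$. Otherwise $y$ is also a leaf. The cycle $C$ has no chord, since a chord would produce a pan disjoint from $xy$. If $x$ has one neighbor on $C$, then $G$ is a tufted cycle. If it has several, each arc between consecutive neighbors forms a pan with $x$ and $y$, and so omits at most one vertex of $C$. With two neighbors, $G$ is again a tufted cycle. With three or more, $C\cup\{x\}$ is a $K_4$. This proves the claim.

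Since $C$ and $y$ now form a pan, $x$ has no leaves. We have shown:

$$\text{if }G-C\text{ has an edge, then }|C|=n-2\text{ and both other vertices are adjacent to }C.\tag{14}$$

Now let $C$ be a shortest cycle. In the situation of (14), there would be a cycle of length at most $|C|/2+3$. This would give $|C|\le6$ and $n\le8$. So $G-C$ has no edge. If all vertices outside $C$ have degree one, then $G$ is a cycle with leaves attached.

Otherwise some $v\notin C$ has two neighbors $a,b$ on $C$. Then $|C|\le|C|/2+2$. So $C$ is either a triangle, or a square in which $a$ and $b$ are opposite.

Let $u$ be any other vertex of $C$. Replacing $u$ by $v$ gives a cycle $C'$ with at most four vertices. By (14), all neighbors of $u$ lie on $C'$. The vertex $u$ is not adjacent to $v$, since that would create a $K_4$ or a cycle shorter than $C$. Also, $C$ has no chord. Thus the only neighbors of $u$ are $a$ and $b$. Every edge meets $C$, and so every edge meets $\{a,b\}$. □
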